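# A Memory Threshold for Speculative Decoding: From Linear to Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speculative decoding samples exactly from an autoregressive model by scoring many prefixes in each call. Existing theory ties its speed to the mismatch between a draft model and the target, and a budget of $B$ prefixes per call then gives an acceleration of order $\log B$. We show that much more is possible once the budget exceeds a threshold set by the target's *memory* $D$, the total excess log-loss it suffers when its past is hidden. For every target with memory $D$, a recursive decoder samples $T$ tokens exactly in $O(\log^4T)$ expected calls. It needs no draft model, and its budget is $e^{(1+\eta)D}$ times a quasi-polynomial factor, for any fixed $\eta>0$. The exponent is sharp: if $2\le B\le e^D/12$, every decoder needs $\Omega(T/\log B)$ calls in the worst case. When continuation laws have constant overlap, a nearly linear budget gives polylogarithmically many calls. When memory grows with distance like $\ell^\beta$, the optimal worst-case acceleration is $\Theta((\log B)^{1/\beta})$.

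## 1 Introduction

A language model writes one token at a time, so a response of $T$ tokens costs $T$ sequential passes. Parallel hardware can score many prefixes in the time of one pass. *Speculative decoding* [5, 13] exploits this. A cheap draft model $p$ proposes a continuation, the target $q$ scores it in one call, and a rejection rule keeps the output law equal to $q$.

Yin, Chen, Huang and Wang [24] asked how far this idea can go. They equated runtime with the number of rejections, computed its mean as $\sum_t\mathbb E\,\mathsf{TV}(p_t,q_t)$, and proved that no unbiased token-by-token rule does better. They left optimality for batch algorithms open, noting that it is hard even to define a class containing all designs. Later analyses of draft trees with $B$ nodes found accelerations of order $\log B$ [12, 16, 17].

With a polynomial budget, an acceleration of $\log B$ leaves the runtime almost linear in $T$. For an arbitrary target this is unavoidable [2]. However, the decoders above all draft forward from the verified prefix. A general decoder may also work on distant parts of the text before it knows what precedes them. This leads to our question:

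> *Among all decoding algorithms, when can linear decoding time be reduced to polylogarithmic time, and what budget does this require?*

We give a minimax answer in terms of the information that the target carries from its past to its future. Our contributions are as follows.

We allow every adaptive algorithm that submits at most $B$ prefixes per call. We introduce Recursive Speculative Decoding, which samples any target with memory $D$ exactly in polylogarithmically many calls (Theorem 1). The target need not have few states, a finite window, or influences that decay with distance.

We then prove that the leading factor $e^D$ in its budget is optimal, even for biased decoders (Theorem 2). For $\log T\ll D\le T^{o(1)}$, the optimal number of calls therefore falls from $T^{1-o(1)}$ to $T^{o(1)}$ at $\log B=(1+o(1))D$ (Corollary 1).

Finally, we treat smaller budgets. Under an overlap condition, budget $T^{1+\gamma}$ gives polylogarithmically many calls. Budget $T$, the size of the single-draft call in [24], gives $T^{o(1)}$ calls (Theorem 3). For memory that grows with distance, we determine the tradeoff between budget and acceleration (Theorem 4). The $\log B$ law is its slowest case.

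### 1.1 Related works

**Speculative decoding and its limits.** Multi-draft verification appears in [15, 20] and sequence-level verification in [21, 23]. The works [12, 16, 17] relate the accepted length of a draft tree to its size. Jacobi and lookahead decoding [8, 18] use no draft model, and TriForce [19] drafts with the target itself on a reduced context.

**Parallel sampling.** Anari, Gao and Rubinstein [2] and Anari et al. [1] obtain sublinear round counts from an oracle that conditions on *arbitrary* sets of positions. The latter work introduced recursive, sequence-level self-speculation and is the closest in spirit to ours. We use only next-token predictions, for which [2] observes a nearly linear worst-case lower bound. Polylogarithmic parallel time is known for Markov chains with few states [22], for single-site dynamics under a Dobrushin-type condition [14], and for approximate sampling of state-space models [7]. Exact simulation of long-memory chains by regeneration is studied in [6]. We know of no earlier polylogarithmic bound that assumes only a bound on past-to-future KL divergence.

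**Ideas we borrow.** With shared randomness, a sample from $Q$ can be described in about $\mathrm{KL}(Q\|P)$ nats [9]. Splitting the sample into pieces of small divergence makes the description easier to find [10]. Rejection sampling of a path up to a frontier is used in protocol compression [3]. Theorem 3 uses block verification [21], and our hard instance is a form of pointer chasing. The new step is to use short descriptions as *states*, and to tabulate them recursively while keeping the output law exact.

## 2 Preliminaries

### 2.1 Background for decoding problems

The vocabulary $\mathcal V$ is finite with $|\mathcal V|\ge2$, and the horizon is $T\ge2$. The prompt is fixed and omitted from the notation. Logarithms are natural, and $\Lambda:=\log(T|\mathcal V|)$.

**Contexts.** To work at position $s$ before the first $s$ tokens are known, a decoder must put something in their place. We fix a known *stand-in* string $z=z_{1:T}$, made of ordinary tokens or of a mask symbol $\bot$. A *context* is a string $z_{1:s}y$ of length at most $T$, where $s\ge0$ and $y$ is a string over $\mathcal V$. The model assigns a next-token law $q(\cdot\mid c)$ on $\mathcal V$ to every context with $|c|<T$. Its continuation law is
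$$q_c(y):=\prod_{t=1}^{|y|}q(y_t\mid c\,y_{1:t-1}).$$
The target is $q:=q_\varnothing$ on $\mathcal V^T$.

**Stopping sets.** For a law $Q$ on $\mathcal V^n$, we write $Q(y)$ for the probability of the prefix $y$. A *stopping set* for $Q$ is a set of positive-probability strings that contains exactly one prefix of each string in the support of $Q$. Its probabilities sum to one. Drawing a member $y$ with probability $Q(y)$, and then continuing from $Q(\cdot\mid y)$, gives a sample of $Q$.

### 2.2 Problem Setup

**Definition 1 (Oracle call).** In a call with *budget* $B$, the decoder submits at most $B$ contexts and receives their next-token laws. A *decoder* is any randomized algorithm that makes such calls adaptively and outputs a string in $\mathcal V^T$. It is *unbiased* if the output has law $q$. Its number of calls is $N_{\rm call}$, and its *acceleration* is $T/\mathbb E[N_{\rm call}]$.

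As in [24], only target calls are charged. Our decoders submit a context only together with, or after, all its prefixes. Their budget is thus the number of new nodes in a token tree. Our lower bounds do not need this restriction.

**Definition 2 (Memory).** Let $\mathrm{KL}_\ell$ be the divergence between the laws of the next $\ell$ tokens, or of all remaining tokens if there are fewer. The *memory profile* is
$$D(\ell):=\max_{0\le s<T}\ \max_{x\in\mathcal V^s:\,q(x)>0}\mathrm{KL}_\ell\big(q_x\,\|\,q_{z_{1:s}}\big).$$
The target has *memory at most $D$* if $D(T)\le D$.

By the chain rule, this is the cumulative excess log-loss caused by replacing a real prefix with the stand-in. It is a worst-prefix analogue of predictive information [4].

**Remark 1.** Two examples show the range of the definition.

- For a hidden Markov model with $S$ states, let a masked prefix restart the state uniformly. Then $q_x\le S\,q_{z_{1:s}}$, so the memory is at most $\log S$.
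- Suppose next-token probabilities are at least $\kappa$, and differ by at most $v_k$ between equal-length contexts that share their last $k$ tokens. Bounding KL by $\chi^2$ shows that the memory is at most $|\mathcal V|\kappa^{-1}\sum_{k\ge0}v_k^2$. This is bounded under the square-summability condition of [11]. Every prefix may still have a different continuation law.

## 3 Analysis on Efficiency and Optimality for Recursive Speculative Decoding

Our main result is proved in Appendix B.

**Theorem 1 (Unbiasedness and efficiency).** *Let $D\ge0$ and $\varepsilon\in[1/T,1]$, and let $1\le L\le T$ be an integer. There is a decoder, unbiased for every target, whose budget satisfies*
$$\log B\le D+O\big(\varepsilon D+L\Lambda/\varepsilon\big).$$
*On every target with memory at most $D$, it satisfies*
$$\mathbb E[N_{\rm call}]=O\big((L/\varepsilon)^3\,T^{1/L}\log T\big).$$
*The implied constants are universal.*

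Two choices of parameters are of particular interest.

- With $L=\lceil\log_2T\rceil$ and fixed $\varepsilon$, the decoder makes $O(\log^4T)$ expected calls.
- If $D=O(\log T)$, a budget polynomial in $T|\mathcal V|$ gives $O(T^\gamma)$ expected calls for any fixed $\gamma>0$.

**The verification trial.** Let $Q,P$ be laws on $\mathcal V^n$ with $n\ge1$, and fix $\lambda\ge1$ and $C\ge n\lambda$. The draft $Y$ is drawn from a stopping set $\mathcal D$ for $P$, with probabilities $P(Y)$. Call a string $y$ *open* if

1. $|y|<n$,
2. $y$ is a prefix of a member of $\mathcal D$, and
3. $0<Q(y')\le\lambda P(y')$ for every prefix $y'$ of $y$.

Prefixes include the empty string and the string itself. Put
$$\mathcal S:=\{ya:\ y\text{ open},\ a\in\mathcal V,\ Q(ya)>0,\ ya\text{ not open}\}.$$
For each $ya\in\mathcal S$ such that $y$ is a prefix of $Y$, the *trial* returns $ya$ with probability $Q(ya)/(CP(y))$. With the remaining probability it fails. For $n=0$ we set $\mathcal S=\{\varnothing\}$, and the trial returns $\varnothing$ with probability $1/C$.

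**The recursion.** An *address* $\alpha$ is a finite sequence of triples of integers. Each address has its own independent uniform random number $U_\alpha$, drawn once and then kept. The parameters $E,k,M,\lambda,C$ are set in Appendix B.

> **Algorithm 1: Recursive Speculative Decoding, $\mathrm{RSD}_j(c;\alpha)$.**
>
> If $j=0$, return $\varnothing$. Otherwise set $x\leftarrow\varnothing$. For each *episode* $r=1,\dots,E$:
>
> 1. Set $s\leftarrow|c|+|x|$ and $y\leftarrow\varnothing$.
> 2. For each *step* $i=1,\dots,k$:
>    - For $m=1,\dots,M$, let $\alpha_m$ be $\alpha$ followed by $(r,i,m)$. Draft $Y_m\leftarrow\mathrm{RSD}_{j-1}(z_{1:s}y;\alpha_m)$.
>    - On each $Y_m\ne\mathsf{abort}$, run the trial with $Q=q_{cxy}$, $P=q_{z_{1:s}y}$ and randomness $U_{\alpha_m}$.
>    - If no trial succeeds, return $\mathsf{abort}$. Otherwise append to $y$ the output of the first successful trial.
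> 3. Set $x\leftarrow xy$.
>
> After the last episode, return $x$.

The decoder evaluates $\mathrm{RSD}_L(\varnothing;\varnothing)$, treats $\mathsf{abort}$ as the empty string, and completes the result autoregressively if necessary.

**Takeaways.** The draft contexts $z_{1:s}y$ depend on $c$ only through the position $s$ and the outcomes of fewer than $k$ steps. The parameters make the number of possibilities about $e^D$, up to the overhead in Theorem 1. All drafts can therefore be tabulated before $c$ is known. In this sense, a model with $D$ nats of memory can be decoded as if it had about $e^D$ states.

### 3.1 Optimality of the budget

The next theorem applies to every decoder of Definition 1. It is proved in Appendix C, together with its corollary.

**Theorem 2 (Lower bound).** *For all integers $n,d\ge1$ there is a family of binary targets, with $z=\bot^T$, whose members satisfy*
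$$D(\ell)\le\min\{n,\lceil\ell/d\rceil\}\log2\qquad\text{for all }\ell.$$
*Suppose a decoder with budget $B$ has total variation bias at most $\tau$ on every member. Then on some member,*
$$\mathbb E[N_{\rm call}]\ge\big(1-\tau-3B\,2^{-n}\big)\Big\lfloor\frac{T}{nd}\Big\rfloor.$$

Let $N^*(T,D,B)$ be the least worst-case value of $\mathbb E[N_{\rm call}]$ for an unbiased decoder with budget $B$. The worst case is over binary targets with $z=\bot^T$ and memory at most $D$.

**Corollary 1 (Sharp threshold).** *Let $D\le T\log2$ and fix $\eta>0$.*

1. *If $2\le B\le e^D/12$, then $N^*=\Theta(T/\log B)$.*
2. *If $B\ge e^{(1+\eta)D}$ and $D/\log T\to\infty$, then $N^*=T^{o(1)}$. If also $D/\log^2T\to\infty$, then $N^*=O(\log^4T)$.*

**Takeaways.** Below the threshold, no algorithm beats exhaustive lookahead by more than a constant factor in the worst case. Just above it, the runtime collapses. The decoder in Theorem 2 may use any draft model chosen for the family. One such model has $\mathrm{KL}(q\|p)=\lfloor T/d\rfloor\log2$ for every member, so the obstruction persists with an accurate drafter.

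### 3.2 Analysis for nearly linear budgets

The overhead in Theorem 1 is wasteful when the memory is constant. Say that the target has *overlap* $\delta>0$ if $\mathsf{TV}(q_c,q_{c'})\le1-\delta$ for all contexts $c,c'$ of equal length.

A Markov chain has overlap $\delta$ if, at each step, its transition rows are pairwise within total variation $1-\delta$. The square-summable example of Remark 1 has constant overlap, by the Bretagnolle–Huber inequality $1-\mathsf{TV}\ge e^{-\mathrm{KL}}/2$.

**Theorem 3.** *Suppose the target has overlap $\delta$, and let $R=\lceil6\delta^{-2}\log T\rceil$. For each $\gamma\in(0,1]$ there is an unbiased decoder with budget $T^{1+\gamma}$ and*
$$\mathbb E[N_{\rm call}]=O\big(R^{1+1/\gamma}\log T\big).$$
*If $R\le T$, there is also an unbiased decoder with budget $T$ and $\mathbb E[N_{\rm call}]\le\exp\big(O(\sqrt{\log T\log R})\big)$.*

**Takeaways.** Suppose $\delta$ is constant and the draft model has per-token total variation error bounded away from zero. The formula of [24] then gives $\Theta(T)$ calls. With the same number of nodes per call, Theorem 3 gives $T^{o(1)}$ calls, for any vocabulary size. The proof is in Appendix D.

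## 4 Analysis on the Optimal Budget–Acceleration Tradeoff

A target may keep using its past indefinitely, so that $D(T)$ is far beyond any available budget. Its worst-case speed is then determined by how fast the profile grows.

**Theorem 4 (Tradeoff).** *Let $g\ge1$ be nondecreasing on the positive integers, with $g(\ell)/\ell$ nonincreasing. Consider the class of targets with $D(\cdot)\le g(\cdot)$, and fix an integer $\ell\ge1$.*

1. *If $B\ge4\ell^3e^{2g(\ell)}$, an unbiased decoder achieves $\mathbb E[N_{\rm call}]\le6(T/\ell+\ell)$ on the whole class.*
2. *If $B\le e^{g(\ell)/2}/24$, every decoder with bias at most $1/4$ on the class has $\mathbb E[N_{\rm call}]\ge\frac12\lfloor T/(\ell+g(\ell))\rfloor$ on some binary member with $z=\bot^T$.*

**Main Takeaways.** For long outputs and large $B$, the theorem gives the following laws. Here $a\ge1$ and $0<\beta<1$ are fixed.

| Memory profile $g(\ell)$ | Optimal worst-case acceleration |
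|---|---|
| $a\ell$ | $\Theta(\log B)$ |
| $a\ell^\beta$ | $\Theta\big((\log B)^{1/\beta}\big)$ |
| $a(1+\log\ell)$ | $B^{\Theta(1/a)}$ |

A draft model with a fixed error rate accumulates divergence at every token, which corresponds to the first row. A draft written by the target from a stand-in accumulates only the information that crosses its starting point. The proof is in Appendix E.

## 5 Discussions

**On optimality.** Our bounds cover all batch designs, but they are minimax over a class of targets. They do not identify the best decoder for a given pair $(p,q)$. We also leave open whether memory $O(\log T)$ always permits polylogarithmically many calls at polynomial budget. Theorem 1 gives $O(T^\gamma)$ calls at polynomial budget, and polylogarithmically many at quasi-polynomial budget.

**On practice.** These are theorems about oracle complexity, and we report no experiments. We expect the full memory of a large language model to be too large for Theorem 1 to be useful directly. Theorems 3 and 4 may be relevant to sources with shorter-range dependence.

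## References

[1] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

[2] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC, 2024.

[3] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.

[4] W. Bialek, I. Nemenman, N. Tishby. Predictability, complexity, and learning. *Neural Computation*, 2001.

[5] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

[6] F. Comets, R. Fernández, P. Ferrari. Processes with long memory: regenerative construction and perfect simulation. *Ann. Appl. Probab.*, 2002.

[7] A. Corenflos, N. Chopin, S. Särkkä. De-sequentialized Monte Carlo: a parallel-in-time particle smoother. arXiv:2202.02264, 2022.

[8] Y. Fu, P. Bailis, I. Stoica, H. Zhang. Break the sequential dependency of LLM inference using lookahead decoding. ICML, 2024.

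[9] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

[10] M. Havasi, R. Peharz, J. M. Hernández-Lobato. Minimal random code learning. ICLR, 2019.

[11] A. Johansson, A. Öberg. Square summability of variations of g-functions and uniqueness of g-measures. *Math. Res. Lett.*, 2003.

[12] S. Kobus, D. Gündüz. Speculative sampling via exponential races. arXiv:2504.15475, 2025.

[13] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[14] H. Liu, Y. Yin. Simple parallel algorithms for single-site dynamics. STOC, 2022.

[15] X. Miao et al. SpecInfer: accelerating large language model serving with tree-based speculative inference and verification. ASPLOS, 2024.

[16] T. Pan. The budget decides the drafter: cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.

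[17] S. Pankratov, D. Alistarh. Speculative decoding speed-of-light: optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.

[18] Y. Song, C. Meng, R. Liao, S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. ICML, 2021.

[19] H. Sun, Z. Chen, X. Yang, Y. Tian, B. Chen. TriForce: lossless acceleration of long sequence generation with hierarchical speculative decoding. COLM, 2024.

[20] Z. Sun et al. SpecTr: fast speculative decoding via optimal transport. NeurIPS, 2023.

[21] Z. Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.

[22] S.-H. Teng. Independent sets versus perfect matchings. *Theoret. Comput. Sci.*, 1995.

[23] R. Thomas, D. Hidary, A. Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

[24] M. Yin, M. Chen, K. Huang, M. Wang. A theoretical perspective for speculative decoding algorithm. NeurIPS, 2024. arXiv:2411.00841.

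# Appendix

## A Proof Sketch

The proof of Theorem 1 has three parts.

**Unbiasedness.** A trial succeeds with probability exactly $1/C$ in every context. Aborting therefore causes no bias, and each level returns an exact sample on a stopping set.

**Progress.** Before the horizon, a step either uses up a whole lower-level draft or gains a factor $\lambda$ in likelihood ratio. The memory bound limits the chance that all $k$ steps of an episode are of the second kind. Along a typical target sample, each level therefore travels at least $T^{1/L}$ times the distance guaranteed for the level below.

**Tabulation.** The outcome of a step is a draft index, a length and one token. Its description takes $\log\lambda+O(\Lambda)$ nats, and $k\log\lambda\approx D$. We enumerate these descriptions level by level.

For Theorem 2, the target runs a random invertible shift register. Work done ahead of the known prefix rarely touches the true trajectory.

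## B Proof of Theorem 1

Set
$$w=\frac{\varepsilon D}{L}+\frac\Lambda\varepsilon,\qquad\lambda=e^w,\qquad\theta=(1+\varepsilon)D+2,\qquad k=\Big\lceil\frac{\theta+4\log T}{w}\Big\rceil,$$
$$b=\lceil T^{1/L}\rceil,\quad R=\Big\lceil\frac2\varepsilon\log(LT^3)\Big\rceil,\quad E=bR,\quad C=T\lambda,\quad M=\lceil2C\log(EkT)\rceil.$$

### B.1 Two basic lemmas

**Lemma 1.** *In the trial, $\mathcal S$ is a stopping set for $Q$, and each $v\in\mathcal S$ is returned with probability $Q(v)/C$. The trial needs only the next-token laws of $Q$ and $P$ along $Y$. If $n\ge1$, every $ya\in\mathcal S$ is of at least one of three kinds:*

- *final: $|ya|=n$;*
- *exhausting: $y\in\mathcal D$;*
- *surprising: $Q(ya)>\lambda P(ya)$.*

*Proof.* The case $n=0$ is immediate, so let $n\ge1$. The open strings are closed under prefixes, include $\varnothing$, and have length less than $n$. Each string in the support of $Q$ therefore has exactly one prefix in $\mathcal S$, its shortest non-open prefix.

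Let $y$ be open and $Q(ya)>0$. Each of the three conditions makes $ya$ non-open. Suppose none holds, so that $P(ya)>0$. Extend $ya$ to a string in the support of $P$. The prefix of that string in $\mathcal D$ is longer than $y$, because $y$ is a proper prefix of a member of $\mathcal D$. Hence $ya$ is open. This proves the classification.

For a prefix $y$ of $Y$, the condition $y\in\mathcal D$ means $y=Y$. So the trial can be carried out from the stated information.

Given $Y$, the return probabilities sum to at most $\sum_yQ(y)/(CP(y))\le n\lambda/C\le1$, where $y$ ranges over the open prefixes of $Y$. An open string $y$ is a prefix of $Y$ with probability $P(y)$. Hence $ya\in\mathcal S$ is returned with probability $Q(ya)/C$. ∎

**Lemma 2.** *For $\vartheta>1$, a sample of $Q$ has a prefix $y$ with $Q(y)>e^\vartheta P(y)$ with probability at most $\mathrm{KL}(Q\|P)/(\vartheta-1)$.*

*Proof.* Let $A$ be this event and $\sigma=Q(A)$. Summing over the shortest such prefixes gives $P(A)\le e^{-\vartheta}\sigma$. By data processing,
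$$\mathrm{KL}(Q\|P)\ge\sigma\vartheta+(1-\sigma)\log(1-\sigma)\ge\sigma(\vartheta-1).\qquad∎$$

### B.2 Unbiasedness

**Lemma 3.** *For each $j$ there is a number $f_j\le1/T$ with the following property. For every context $c$, there is a nonrandom stopping set $\mathcal S_j(c)$ for $q_c$ such that $\mathrm{RSD}_j(c;\alpha)$ returns each $x\in\mathcal S_j(c)$ with probability $(1-f_j)q_c(x)$, and otherwise aborts.*

*Proof.* Take $f_0=0$ and $\mathcal S_0(c)=\{\varnothing\}$. For $j\ge1$, consider one step and condition on the earlier steps. This fixes $Q$ and $P$. The $M$ drafts and trials use disjoint sets of random numbers, none of which was used by an earlier step.

Apply Lemma 1 with $\mathcal D=\mathcal S_{j-1}(z_{1:s}y)$. By induction, the $M$ attempts independently return each $v\in\mathcal S$ with probability $(1-f_{j-1})Q(v)/C$. So the step returns $v$ with probability $(1-\varphi)Q(v)$, where
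$$\varphi=\Big(1-\frac{1-f_{j-1}}{C}\Big)^M\le e^{-M/(2C)}\le\frac1{EkT}.$$
The number $\varphi$ is the same in every context, including those at the horizon.

The stopping set of each step is determined by $c$ and the earlier outputs. Concatenating the steps therefore gives a stopping set for $q_c$, and each member splits uniquely into step outputs. Multiplying the step probabilities proves the lemma, with $1-f_j=(1-\varphi)^{Ek}\ge1-1/T$. ∎

After autoregressive completion, the output has law $f_Lq+(1-f_L)q=q$. This did not use the memory bound.

The proof also shows that a single episode has a nonrandom stopping set. That set depends only on the level and on the context $cx$ at the start of the episode.

### B.3 Progress

**Lemma 4.** *Suppose the memory is at most $D$, and let $X\sim q$. With probability at least $1-2/T$, the prefix of $X$ in $\mathcal S_L(\varnothing)$ is $X$ itself.*

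*Proof.* For $0\le s\le u\le v\le T$, define
$$\pi_s(u,v):=q_{z_{1:s}X_{s+1:u}}(X_{u+1:v}).$$
Thus $\pi_0(u,v)$ is the true conditional probability of $X_{u+1:v}$. For fixed $s$, the quantity $\pi_s$ is multiplicative over adjacent intervals.

**Step 1: stand-ins do not predict much better than the truth.** Given $X_{1:u}$, the ratio $\pi_s(u,v)/\pi_0(u,v)$ has mean at most $1$. There are at most $T^3$ triples $s\le u<v$. By Markov's inequality and a union bound, with probability at least $1-1/T$,
$$\pi_s(u,v)\le T^4\pi_0(u,v)\qquad\text{for all }s\le u<v.\tag{1}$$

**Step 2: heavy episodes do not occur in long runs.** Fix $1\le j\le L$ and $0\le s\le u<T$. We split $X_{u+1:T}$ into level-$j$ episodes. Set $u_0=u$. Let $u_r$ be the index for which $X_{u_{r-1}+1:u_r}$ lies in the stopping set of a level-$j$ episode started from $z_{1:s}X_{s+1:u_{r-1}}$. If there is no such index, set this and all later indices to $\infty$. Each $u_r$ is a stopping time for $X$.

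Call episode $r$ *heavy* if $u_r<\infty$ and
$$\pi_0(u_{r-1},u_r)>e^\theta\,\pi_{u_{r-1}}(u_{r-1},u_r).$$
This event is determined by time $u_r$. Given the past up to a finite $u_{r-1}$, apply Lemma 2 to the continuation laws of $X_{1:u_{r-1}}$ and $z_{1:u_{r-1}}$. The episode is heavy with conditional probability at most $D/(\theta-1)\le1/(1+\varepsilon)$.

Hence the first $R$ episodes are all heavy with probability at most
$$(1+\varepsilon)^{-R}\le e^{-\varepsilon R/2}\le\frac1{LT^3}.$$
There are at most $LT^2$ choices of $(j,s,u)$. Restarting the splitting at some $u_r$ reproduces the later episodes. So, with probability at least $1-1/T$,
$$\text{no such splitting has }R\text{ consecutive heavy episodes.}\tag{2}$$

**Step 3: lengths grow geometrically.** Assume (1) and (2). We show by induction on $1\le j\le L$ that, for all $s\le u\le v$,
$$X_{u+1:v}\in\mathcal S_j(z_{1:s}X_{s+1:u})\ \text{ and }\ v<T\quad\Longrightarrow\quad v-u\ge b^j.\tag{3}$$

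Split $X_{u+1:v}$ into its $E$ episodes and their steps. No step is final, because $v<T$. Consider an episode occupying $(u',v']$. For one of its steps, occupying $(t,t']$, the two laws in the trial give
$$Q(X_{t+1:t'})=\pi_s(t,t'),\qquad P(X_{t+1:t'})=\pi_{u'}(t,t').$$
If all $k$ steps are surprising, then multiplying over them and using (1) gives
$$\pi_0(u',v')\ge T^{-4}\pi_s(u',v')>T^{-4}\lambda^k\,\pi_{u'}(u',v')\ge e^\theta\pi_{u'}(u',v').$$
In that case the episode is heavy.

By (2), at least $b$ of the $E=bR$ episodes are not heavy. By Lemma 1, each of them contains an exhausting step. For such a step,
$$X_{t+1:t'-1}\in\mathcal S_{j-1}(z_{1:u'}X_{u'+1:t}).$$
Its length $t'-t$ is at least $b^{j-1}$. For $j=1$ this holds because the step contains a token, and for $j\ge2$ it follows from the induction hypothesis. Summing over the $b$ episodes proves (3).

Finally, take $j=L$ and $s=u=0$. Since $b^L\ge T$, (3) rules out $v<T$. ∎

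By Lemmas 3 and 4, autoregressive completion is needed with probability at most $3/T$. It adds at most $3$ expected calls.

### B.4 Tabulation

**Lemma 5.** *For every target and all values of the random numbers, $\mathrm{RSD}_L(\varnothing;\varnothing)$ can be evaluated in at most $LEk^2$ calls with budget*
$$B=4T\,(EkM)^L\,(MT|\mathcal V|)^k.$$

*Proof.* Fix all the $U_\alpha$, so that each $\mathrm{RSD}_j(\cdot\,;\alpha)$ is a deterministic function of its context. Runs at level $j$ have addresses of length $L-j$.

Let $0\le j<L$, let $\alpha$ be an address at level $j+1$, and let $r\le E$. Define
$$\mathcal C(\alpha,r,1)=\{z_{1:s}:0\le s\le T\}.$$
To form $\mathcal C(\alpha,r,i+1)$, replace each $c\in\mathcal C(\alpha,r,i)$ by its *successors*. If $|c|=T$, its only successor is $c$. Otherwise its successors are the contexts $cya$ of length at most $T$ such that $a\in\mathcal V$ and $y$ is a prefix of a non-aborted output
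$$\mathrm{RSD}_j\big(c;(\alpha,(r,i,m))\big),\qquad m\le M.\tag{4}$$
Each context has at most $MT|\mathcal V|$ successors. Hence
$$|\mathcal C(\alpha,r,i)|\le(T+1)(MT|\mathcal V|)^{i-1}.$$

Before the horizon, a step appends a prefix of one draft and one further token. By induction on $i$, step $(r,i)$ of $\mathrm{RSD}_{j+1}(c';\alpha)$ therefore requests its drafts at a context in $\mathcal C(\alpha,r,i)$, *for every input $c'$*. The *level-$j$ table* consists of the values (4) for all $\alpha,r,i,m$ and all $c\in\mathcal C(\alpha,r,i)$.

The level-$0$ table contains only empty strings. Given the level-$(j-1)$ table, any level-$j$ run takes at most $Ek$ calls. Indeed, each step looks up its $M$ drafts and runs its trials in one call. In the notation of Algorithm 1, that call submits the prefixes of $cxyY_m$ and $z_{1:s}yY_m$ of length less than $T$. There are at most $2MT$ of these.

We build the level-$j$ table in $k$ phases. In phase $i$, all the sets $\mathcal C(\alpha,r,i)$ are known from the earlier phases, and we execute all the runs (4) with this $i$ simultaneously. A phase has at most $(EkM)^{L-1}(T+1)(MT|\mathcal V|)^{k-1}$ runs, so its calls fit the budget.

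Building levels $1,\dots,L-1$ and then executing the top run takes at most $(L-1)Ek^2+Ek$ calls. ∎

The tables change only how the function is evaluated. Its value, and hence its law, is the one analyzed in Lemma 3.

### B.5 Completing the proof

Since $\Lambda>1$, we have $\theta+4\log T\le(1+\varepsilon)D+6\Lambda$. Using $w\ge\varepsilon D/L$ and $\Lambda\le\varepsilon w$ gives
$$k\le9L/\varepsilon,\qquad kw\le(1+\varepsilon)D+7w,\qquad k\Lambda\le2\varepsilon D+7w.$$
Both $E$ and $k$ are at most polynomial in $T$. Thus $\log(EkM)$ and $\log(MT|\mathcal V|)$ are at most $w+O(\Lambda)$. Lemma 5 now gives
$$\log B\le kw+O(k\Lambda+Lw)\le D+O(\varepsilon D+L\Lambda/\varepsilon),$$
$$\mathbb E[N_{\rm call}]\le LbRk^2+3=O\big((L/\varepsilon)^3T^{1/L}\log T\big).\qquad∎$$

## C Lower Bound

### C.1 Proof of Theorem 2

**The family.** Let $N=\lfloor T/d\rfloor$. Positions $d,2d,\dots,Nd$ carry bits $\xi_1,\dots,\xi_N$. At every other position the model outputs $0$. Put $\xi_t=0$ for $t\le0$. Given tables $h_t:\{0,1\}^{n-1}\to\{0,1\}$, the model reads the preceding $n$ bits from its context and outputs
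$$\xi_t=\xi_{t-n}\oplus h_t(\xi_{t-n+1},\dots,\xi_{t-1}).$$
If any of these bits is masked, it outputs a fair bit.

The target is a point mass. After a masked prefix, at most the first $n$ bits of the true continuation have probability $1/2$, and all other tokens have probability $1$. This gives the bound on $D(\ell)$. The draft model that outputs fair bits at the $N$ bit positions, and $0$ elsewhere, has $\mathrm{KL}(q\|p)=N\log2$.

We use two further properties. Each submitted context reveals at most one table entry. Each update is a bijection on windows of $n$ bits.

**Revealing the trajectory.** Choose all table entries independently and uniformly. We may assume that the decoder halts almost surely, and we regard its random seed as revealed from the start. From now on $\xi$ is the true trajectory. Call $h_t(\xi_{t-n+1},\dots,\xi_{t-1})$ the *true entry* at $t$. Divide the first $Jn$ indices into $J=\lfloor T/(nd)\rfloor$ blocks of length $n$.

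For the analysis, we reveal extra entries after each call is submitted and before it is answered. To *expose* a block is to reveal its $n$ true entries. A block is *fresh* if, when it is exposed, none of its true entries has been queried in an earlier call. At each call we expose the remaining blocks in order, stopping after a fresh block or when none is left. At every moment, the unrevealed entries are conditionally independent and uniform.

**Early hits.** An *early hit* is a query of a true entry in a block that is still unexposed when the query is answered. Let $H$ be the total number of early hits. During a call with an early hit, the exposure stopped at a fresh block. We charge the hit to that block.

Condition on everything revealed just before block $i$ is exposed. This fixes the pending queries and all bits before the block. Condition also on all tables after block $i$.

Fix a pending query at an index $t$ in a later block. The map from the bits of block $i$ to the window $(\xi_{t-n},\dots,\xi_{t-1})$ is now a fixed bijection. So exactly two values of the block make this query a true entry.

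For any given value, the probability that block $i$ takes that value and is fresh is at most $2^{-n}$. Indeed, this event is either impossible or prescribes $n$ unrevealed entries. Summing over the $B$ queries and the $J$ blocks gives
$$\mathbb E H\le2BJ\,2^{-n}.$$

**Conclusion.** When the decoder halts, call a block *untouched* if none of its true entries has been revealed. Condition on everything revealed, which fixes the output. For this output to be correct while some block is untouched, at least $n$ unrevealed entries along it must take prescribed values. This has probability at most $2^{-n}$.

The output is correct with probability at least $1-\tau$. Hence, with probability at least $1-\tau-2^{-n}$, no block is untouched. In that case every block is fresh or received an early hit. Each call exposes at most one fresh block, so $J\le N_{\rm call}+H$. Therefore
$$\mathbb E[N_{\rm call}]\ge J(1-\tau-2^{-n})-2BJ\,2^{-n}\ge J(1-\tau-3B\,2^{-n}).$$
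Some fixed choice of tables attains at least this average. ∎

### C.2 Proof of Corollary 1

For part 1, take $d=1$ and $n=\lceil\log_2(6B)\rceil$. Then $2^n\le12B\le e^D$, so the family has memory at most $D$, and $n\le T$. Theorem 2 gives $N^*\ge\frac12\lfloor T/n\rfloor=\Omega(T/\log B)$. Conversely, querying a complete binary tree below the current prefix yields $\lfloor\log_2(B+1)\rfloor$ tokens per call.

For part 2, apply Theorem 1 with a constant $\varepsilon$ that is small in terms of $\eta$. If $D/\log T\to\infty$, let $L\to\infty$ slowly enough that $L\le\log T$ and $L\log T=o(D)$. If $D/\log^2T\to\infty$, take $L=\lceil\log_2T\rceil$. ∎

## D Proof of Theorem 3

The next lemma concerns the block verification rule of Sun et al. [21]. We include a proof of its validity and add a bound in terms of overlap.

**Lemma 6.** *Let $Q,P$ be autoregressive laws on $\mathcal V^n$ with $\mathsf{TV}(Q,P)\le1-\delta$. From $Y\sim P$ and the next-token laws along $Y$, one can produce a string whose completion under $Q$ has law $Q$. The string has length $n$ with probability at least $\delta^2/2$.*

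*Proof.* Define $\mu(\varnothing)=1$ and
$$\mu(ya)=\min\{\mu(y)Q(a\mid y),\,P(ya)\},\qquad\rho(y,a)=\mu(y)Q(a\mid y)-\mu(ya).$$
Let $\rho(y)=\sum_a\rho(y,a)$. Return $Y$ with probability $\mu(Y)/P(Y)$. Otherwise scan the proper prefixes $y$ of $Y$ from longest to shortest. At $y$, return $ya$ with probability $\rho(y,a)/(P(y)-\mu(y)+\rho(y))$.

We claim that the procedure passes $y$ without returning with probability $P(y)-\mu(y)$. This holds for $|y|=n$. By backward induction, a shorter $y$ is reached with probability
$$\sum_a\big(P(ya)-\mu(ya)\big)=P(y)-\mu(y)+\rho(y).$$
So $ya$ is returned there with probability $\rho(y,a)$, and the claim follows. At $y=\varnothing$, the claim shows that the procedure always returns.

After completion under $Q$, a string $x\in\mathcal V^n$ has probability
$$\mu(x)+\sum_{t=0}^{n-1}\rho(x_{1:t},x_{t+1})\,Q(x_{t+2:n}\mid x_{1:t+1})=Q(x),$$
because the sum telescopes.

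Unrolling the recursion for $\mu$ gives
$$\sum_{x\in\mathcal V^n}\mu(x)=\mathbb E_{X\sim Q}\Big[\min_{0\le t\le n}\frac{P(X_{1:t})}{Q(X_{1:t})}\Big].$$
Let $A_u$ be the event that some prefix $y$ has $P(y)<uQ(y)$. Summing over the shortest such prefixes gives $P(A_u)\le u$, and so $Q(A_u)\le u+1-\delta$. The expectation above is therefore at least $\int_0^\delta(\delta-u)\,du=\delta^2/2$. ∎

**The decoder.** Let $b=\lceil R^{1/\gamma}\rceil$ and $L=\lceil\log_bT\rceil$, so that $R^{L-1}\le T^\gamma$. At level $j$, divide $(0,T]$ into consecutive intervals of length $b^j$, the last possibly shorter. For each such interval $(s,t]$, we produce $R^{L-j}$ samples of the next $t-s$ tokens under $q_{z_{1:s}}$. All samples at a given level will be independent. The single sample at level $L$ is the output.

One initial call evaluates the prefixes of $z$. Level $1$ is generated autoregressively in at most $b$ calls.

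At level $j\ge2$, each sample under construction receives $R$ level-$(j-1)$ samples from each child interval, for its exclusive use. It fills its child intervals from left to right. Suppose it is in the child $(s',t']$ with current context $c$ of length $u$.

Take its next unused sample $Y_{s'+1:t'}$ for this child. Given $Y_{s'+1:u}$, the rest of that sample follows $P=q_{z_{1:s'}Y_{s'+1:u}}$. Apply Lemma 6 with $Q=q_c$, restricting both laws to $t'-u$ tokens, and append the result. This takes one call, since the conditionals of $P$ along $Y$ were evaluated when $Y$ was made. If the child is unfinished after $R$ attempts, finish it autoregressively.

**Analysis.** Each attempt uses a new independent sample. Backward induction over the attempts, using Lemma 6, shows that each child is filled with its correct conditional law. Different samples at one level use disjoint inputs, so they are independent. In particular, the output has law $q$.

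In one call, a sample submits at most as many new contexts as the length of its interval. The budget is therefore at most $TR^{L-1}\le T^{1+\gamma}$.

A level has at most $TR^{L-1}\le T^2$ pairs of a sample and a child. Each pair needs the autoregressive finish with probability at most $(1-\delta^2/2)^R\le T^{-3}$. So a level takes at most $bR$ calls with probability at least $1-1/T$, and at most $bR+T$ calls always. Hence
$$\mathbb E[N_{\rm call}]\le1+L(bR+1)=O(R^{1+1/\gamma}\log T).$$

For budget $T$, split each call into $\lceil T^\gamma\rceil$ calls, submitting shorter contexts first, and take $\gamma=\sqrt{\log R/\log T}$. ∎

## E Proof of Theorem 4

**Part 1.** Set $\lambda=e^{2g(\ell)+1}$, $C=\ell\lambda$ and $M=\lceil C\rceil$. The decoder works in epochs. An epoch starting at position $s_0$ ends once the position is at least $\min\{s_0+\ell^2,T\}$.

The epoch first prepares drafts. For each $s_0\le s<\min\{s_0+\ell^2,T\}$, it samples $M$ independent continuations of length $\min\{\ell,T-s\}$ from $q_{z_{1:s}}$. This takes one call for the new stand-in prefixes and at most $\ell$ further calls. Each call has at most $M\ell^2\le4\ell^3e^{2g(\ell)}$ contexts.

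At a verified prefix $x$ of length $s$, the decoder uses one call to run the trial on the $M$ drafts for $s$. Here $Q=q_x$ and $P=q_{z_{1:s}}$ are restricted to the draft length, and $\mathcal D$ is the support of $P$. It appends the first successful output. If all trials fail, it appends one token from $q(\cdot\mid x)$.

In either case the appended string is an exact sample on a stopping set. The position always advances, so no draft is used twice. The decoder is therefore unbiased.

Some trial succeeds with probability at least $1-1/e$. Its output cannot be exhausting, since open strings are shorter than the drafts. By Lemma 2, it is surprising with probability at most $1/2$. Thus each call advances $\ell$ tokens or reaches $T$ with conditional probability at least $0.3$.

An epoch therefore takes at most $1+\ell+\ell/0.3\le6\ell$ expected calls. There are at most $T/\ell^2+1$ epochs, which proves part 1.

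**Part 2.** Take $n=\lceil\log_2(12B)\rceil$ and $d=\lceil\ell/n\rceil$ in Theorem 2. Since $12B\le2^n\le24B\le e^{g(\ell)/2}$, we have
$$3B\,2^{-n}\le\tfrac14,\qquad2n\log2\le g(\ell),\qquad\ell\le nd\le\ell+g(\ell).$$
We check that the family has $D(m)\le g(m)$ for every $m$.

- If $m\le d$, then $D(m)\le\log2\le g(m)$.
- If $d<m\le nd$, then $D(m)\le\frac{2m}{d}\log2\le\frac{m}{nd}\,g(nd)\le g(m)$.
- If $m>nd$, then $D(m)\le n\log2\le g(\ell)\le g(m)$.

Theorem 2 with $\tau=1/4$ now gives $\mathbb E[N_{\rm call}]\ge\frac12\lfloor T/(\ell+g(\ell))\rfloor$ on some member. ∎
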